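\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,bm,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE\bf Quantum restricted Boltzmann machines with quantum hidden nodes are equivalent to post-selected quantum circuits\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
A Quantum Restricted Boltzmann Machine (QRBM) describes a wave function by evolving visible and hidden qubits in imaginary time and projecting the hidden ones onto $|+\rangle$. Which states can such a single-layer network represent efficiently? The existing universality argument relies on couplings inside the visible layer and on extra visible qubits. We answer the question without either resource, for the bipartite Ising machine with arbitrary local fields on both layers. Up to exponentially small error, machines with polynomially many nodes and polynomially bounded weights represent exactly the outputs of polynomial-size post-selected quantum circuits with success probability at least $2^{-\poly}$. This remains true when the visible qubits lie on a line and each hidden qubit touches at most two neighbouring sites. Further layers and intra-layer couplings therefore save at most a polynomial, in contrast to the classical case. Predicting a measurement on a machine with one visible qubit is already $\mathbf{PP}$-complete. The construction uses finely tuned weights and an exponentially unlikely projection, so it concerns representation rather than efficient preparation.
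\end{quote}

A generic wave function of $N$ qubits has exponentially many independent amplitudes, so every variational method rests on a family of states with few parameters. Carleo and Troyer showed that the Restricted Boltzmann Machine (RBM), a network with one hidden layer and no connections within a layer, is a useful family of this kind \cite{CT}. Its limits are also known. Gao and Duan proved that RBMs cannot efficiently represent all circuit states or all Projected Entangled Pair States (PEPS) unless the polynomial hierarchy collapses, while a second hidden layer suffices \cite{GD}. Other general constructions likewise couple hidden nodes to each other \cite{HM,RR}. Reinhart and De les Coves recently extended the separation between shallow and deep networks to a broad class of classical models \cite{RD}.

Instead of adding a layer, one can make the nodes quantum. Amin et al.\ introduced Boltzmann machines with transverse fields \cite{Amin}. For thermal models whose non-commuting terms act only on the hidden layer, Demidik et al.\ found closed-form output probabilities much like those of a classical RBM \cite{Demidik}. Wu, Wei, Qin, Wen and Gao \cite{Wu} studied pure trial states. They asked for the exact boundary of the representational power of a single-layer quantum network, and in particular whether it is universal.

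Wu et al.\ argued for universality in a model with additional $XX$, $YY$ and $ZZ$ couplings between visible nodes. These couplings carry a circuit-to-Hamiltonian construction, whose clock and gadget qubits join the visible layer. The only hidden node enters as a scalar factor. This leaves open whether a hidden layer can itself carry a computation when the visible layer consists of the physical qubits alone. The difficulty is a bottleneck. A circuit may have far more than $N$ gates and work qubits, yet the hidden nodes can communicate only through $N$ visible qubits, under a Hamiltonian that does not depend on time.

In this paper we remove all intra-layer couplings, allow transverse fields on the hidden nodes as well as the visible ones, and determine the power of the resulting machine. (1) It represents the output of any post-selected circuit with polynomial overhead, with no extra visible qubit and on any connected geometry. (2) Conversely, post-selected circuits reproduce its trial states with polynomial overhead. The computation passes through the bottleneck in frequency space: the wiring of the circuit is written into additive relations among the hidden transverse fields.

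\section*{Results}

\noindent\textbf{The construction of the QRBM.}
Let $\bm v_i=(v_i^x,v_i^y,v_i^z)$ and $\bm h_j=(h_j^x,h_j^y,h_j^z)$ be the Pauli operators of $N$ visible and $M$ hidden qubits. For real parameters $\bm\theta=\{\bm b_i,\bm m_j,W_{ij}\}$, put
\begin{equation}\label{eq:H}
\mathcal H(\bm\theta)=\sum_{i=1}^N\bm b_i\cdot\bm v_i+\sum_{j=1}^M\bm m_j\cdot\bm h_j+\sum_{i=1}^N\sum_{j=1}^MW_{ij}\,v_i^zh_j^z .
\end{equation}
The trial state is defined as in \cite{Wu}:
\begin{equation}\label{eq:trial}
|\Psi_v(\bm\theta)\rangle\ \propto\ \langle+|_h^{\otimes M}\,e^{\mathcal H(\bm\theta)}\,|+\rangle^{\otimes(N+M)} .
\end{equation}
The \emph{size} of the machine is $S=N+M+\|\bm\theta\|_1$, so large weights are paid for in full. The vector in (\ref{eq:trial}) has norm at least $e^{-S}$, since its overlap with $|+\rangle^{\otimes N}$ is an expectation value of $e^{\mathcal H}$. Given a graph $G$ on the visible nodes, the machine is \emph{laid out on $G$} if each hidden node is coupled either to at most one visible node or to the two ends of one edge.

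A \emph{post-selected circuit} applies $T\ge1$ two-qubit gates to $N$ output qubits and any number of work qubits, all initially $|0\rangle$. It then projects every work qubit onto $|0\rangle$, which succeeds with some probability $p>0$. Two nonzero vectors are \emph{$\epsilon$-close} if their normalizations are at distance at most $\epsilon$ up to a phase.

\head{The QRBM is equivalent to post-selected quantum computation.}
Our main result is the following.

\medskip
\textbf{Theorem 1.} \emph{Let $0<\epsilon<1$.}

\emph{(a) Let $|\psi\rangle$ be the $N$-qubit output of a post-selected circuit with $T$ gates and success probability at least $p$. For every connected graph $G$ on $N\ge1$ vertices there is a QRBM laid out on $G$, with exactly $N$ visible nodes and size}
\[
S\le\poly\big(N,T,\log(1/p),\log(1/\epsilon)\big),
\]
\emph{whose trial state is $\epsilon$-close to $|\psi\rangle$. A classical algorithm computes its parameters from the gates, $G$, $p$ and $\epsilon$ in time polynomial in the same quantities.}

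\emph{(b) The trial state of any QRBM of size $S$ is $\epsilon$-close to the output of a post-selected circuit with $\poly(S,\log(1/\epsilon))$ gates and success probability at least $e^{-4S}/4$.}
\medskip

The case $p=1$ is universality for ordinary quantum computation. Connectedness is necessary, because the trial state factorizes over the components of $G$. In the construction the visible layer carries only a uniform field along $x$.

Part (a) follows from Theorems 2--4 in Methods, which we outline here. In imaginary time, a visible qubit in a transverse field is a randomly flipping sign. A weakly coupled hidden node multiplies the weight of each history by an affine function of its Laplace transform, evaluated at a rate set by the hidden transverse field. Hence the QRBM represents expectations of products of such factors (Theorem 2).

These expectations are rational functions of the rates. Their continuation has poles where a group of rates sums to zero. We choose the rates so that the leading pole is the path sum of the given circuit. Physical rates are positive and never reach this pole, but interpolation recovers its coefficient as a linear combination of polynomially many physical expectations (Theorem 3).

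Finally, one machine can form that linear combination by itself. The fine digits of the time average of a visible qubit act as a uniform random label, nearly independent of all low-order moments of its history. The hidden nodes use this label in place of a control register (Theorem 4).

The first step uses high-order perturbation theory, as do the gadgets of \cite{KKR,JF}. Encoding a covering problem by sums of integers \cite{GJ} and extracting a coefficient by interpolation \cite{Valiant} are classical tools of complexity theory.

\head{Simulating the QRBM by a quantum circuit.}
Part (b) is an application of the truncated Taylor series method \cite{Berry}. Cutting the series of $e^{\mathcal H}$ at order $O(S+\log(1/\epsilon))$ makes an error of at most $\epsilon e^{-S}/2$. The truncated series is a positive combination of products of signed Pauli strings, with total weight at most $e^S$. The circuit of \cite{Berry} has polynomial size and applies this combination, divided by its total weight, when its control qubits are projected onto $|0\rangle$. Apply it to $|+\rangle^{\otimes(N+M)}$ and project the hidden qubits onto $|+\rangle$. The result is $\epsilon$-close to (\ref{eq:trial}) and has norm at least $e^{-2S}/2$. This proves (b).

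\head{Quantum advantages of the QRBM.}
Suppose that the visible transverse fields vanish, or that the network is a classical RBM with complex weights. Its amplitudes then factorize over the hidden nodes. On a line, such a state has Schmidt rank at most two across each edge, however many hidden nodes are used. With transverse fields on both layers, the same architecture reaches all the states below. Call a Hamiltonian \emph{polynomial} if it acts on $\poly(N)$ qubits and is a sum of $\poly(N)$ Pauli strings with coefficients of modulus at most $\poly(N)$.

\medskip
\textbf{Corollary 1.} \emph{Each of the following $N$-qubit states is $\epsilon$-close to the trial state of a QRBM of size $\poly(N,\log(1/\epsilon))$ laid out on a line of $N$ visible nodes.}

\emph{(i) The state (\ref{eq:trial}) with any polynomial Hamiltonian in place of (\ref{eq:H}). This covers deep and fully connected quantum Boltzmann machines of polynomial size, and the model of \cite{Wu} at polynomial size.}

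\emph{(ii) The unique ground state of a polynomial Hamiltonian with gap at least $1/\poly(N)$, and the canonical purification of its Gibbs state at inverse temperature at most $\poly(N)$. The latter needs no gap.}

\emph{(iii) A tensor network state with $\poly(N)$ tensor entries in total, whose norm is at least $2^{-\poly(N)}$ times the product of the Euclidean norms of its tensors. Under this norm condition, this covers PEPS and complex deep Boltzmann machines of polynomial size.}

\head{Proof.} By Theorem 1(a) it suffices to give post-selected circuits with $p\ge2^{-\poly}$. The proof of Theorem 1(b) applies the exponential of any polynomial Hamiltonian $H$, which gives (i). For (ii), apply $e^{-\tau H}$ with $\tau=O((N+\log(1/\epsilon))/\mathrm{gap})$ to a basis state whose overlap with the ground state is at least $2^{-N/2}$. For the Gibbs state, take $\tau$ to be half the inverse temperature and apply $e^{-\tau H}$ to half of a maximally entangled state. For (iii), prepare each normalized tensor as a state and project each bond onto a maximally entangled pair, as in \cite{Schuch}. \qedbox

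\medskip
The next consequence shows what the hidden transverse fields contribute.

\medskip
\textbf{Corollary 2.} \emph{Given a QRBM with one visible node, rational parameters and a bound on its size in unary, it is a $\mathbf{PP}$-complete promise problem to decide whether $|\langle1|\Psi_v\rangle|^2\ge2/3$ or $|\langle1|\Psi_v\rangle|^2\le1/3$. If all $m_j^x=m_j^y=0$, the problem is in $\mathbf P$.}

\head{Proof.} We use Aaronson's theorem $\mathbf{PostBQP}=\mathbf{PP}$ \cite{Aaronson}. Membership follows from the circuit in Theorem 1(b). For hardness, the theorem supplies a circuit $U$ with a flag qubit and an answer qubit, with the following property. The probabilities $P_c=\Pr[\text{flag}=1,\text{answer}=c]$ satisfy $P_0+P_1\ge2^{-\poly}$, and $P_c\ge2P_{1-c}$ for the correct answer $c$. Run $U$ and copy the flag and the answer to two new qubits. Post-select the copied flag on $1$, run $U^\dagger$, and post-select the original qubits on $0$. The remaining qubit is $P_0|0\rangle+P_1|1\rangle$. Now apply Theorem 1(a) with $\epsilon=1/20$.

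If the hidden fields are longitudinal, the trial vector is
\[
2^{-M}\sum_{h\in\{\pm1\}^M}e^{\sum_jm_j^zh_j}\,e^{\bm b\cdot\bm v+(\sum_jW_jh_j)v^z}|+\rangle .
\]
Truncating the last exponential at order $O(S)$ makes an error below $e^{-S}/100$ and leaves a polynomial in $\sum_jW_jh_j$. The required moments are the derivatives of $\prod_j\cosh(m_j^z+W_ju)$ at $u=0$. They are found by multiplying truncated power series. \qedbox

\medskip
The hidden fields in \cite{Wu} are longitudinal. Thus, unless $\mathbf P=\mathbf{PP}$, the polynomial-time construction of Theorem 1(a) has no analogue for that ansatz.

\section*{Discussion}

Theorem 1 places the boundary of the single-layer network (\ref{eq:H}) at post-selected quantum computation, which is also the boundary of PEPS \cite{Schuch}. The separation between shallow and deep Boltzmann machines \cite{GD,RD} thus disappears, up to polynomials, once both layers are quantum. For $N=1$ the Hamiltonian is a central spin model, whose ground energy has a classical approximation scheme \cite{BBT}. The hardness in Corollary 2 comes from an exponentially small component of its ground state. A different small bottleneck, a fermionic impurity of constant size, was recently shown to be universal in real time, with the program carried by the initial state of the bath \cite{Impurity}. Here the initial and final product states are fixed, and the program lies in the fields and couplings.

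The result has limits. The polynomial in Theorem 1(a) has a large degree, which we have not tried to reduce. The $x$ fields are polynomially large, the couplings are exponentially small, and the parameters need polynomially many bits. The projection of the hidden layer is exponentially unlikely even when $p=1$, and nothing is proved about training. We do not know whether Theorem 1(a) holds with all parameters bounded by a constant.

\section*{Methods}

\noindent\textbf{Review of the path integral.}
We identify a visible vector with a function on $\{\pm1\}^N$, where the bits $0,1$ correspond to $+1,-1$. Write $\overline\Phi=2^{-N}\sum_s\Phi(s)$. We often use that $\|\phi'-\phi\|\le\delta\|\phi\|$ with $\delta<1$ makes $\phi'$ and $\phi$ $2\delta$-close.

Fix an integer $b\ge1$. Let $z_1(t),\dots,z_N(t)$ be independent signs, each flipping at the jumps of a Poisson process of rate $b$. Let $\E_s$ denote expectation given $z(0)=s$. The operator $K_v=b\sum_i(1-v_i^x)$ satisfies $(e^{-tK_v}f)(s)=\E_sf(z(t))$. For functions $A_1,\dots,A_M$, also viewed as diagonal operators, and for numbers $\Gamma_j>0$, we have
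\begin{equation}\label{eq:order}
\E_s\prod_{j=1}^M\int_0^\infty e^{-\Gamma_jt}A_j(z(t))\,dt
=\sum_{\pi}\big(\mathcal R_MA_{\pi(M)}\cdots\mathcal R_1A_{\pi(1)}\mathbf 1\big)(s).
\end{equation}
Here $\pi$ runs over all permutations and $\mathcal R_k=(K_v+\Gamma_{\pi(1)}+\dots+\Gamma_{\pi(k)})^{-1}$. To see this, split the integral into the regions $t_{\pi(1)}>\dots>t_{\pi(M)}$, use the Markov property, and integrate over the successive time differences.

\head{Factors and product forms.}
Define
\[
\ell_i(\Gamma)=\int_0^\infty e^{-\Gamma t}z_i(t)\,dt,\qquad L_i(\Gamma)=\Gamma\ell_i(\Gamma)\in[-1,1].
\]
For $\Gamma\ge1/2$, every history satisfies
\begin{equation}\label{eq:lip}
|L_i(\Gamma)-L_i(1)|\le\int_0^\infty|\Gamma e^{-\Gamma t}-e^{-t}|\,dt\le\frac{2|\Gamma-1|}{\Gamma}\le4|\Gamma-1| .
\end{equation}
The connected graph $G$ is fixed from now on. A vector $w\in\mathbb R^N$ is \emph{local} if its support lies in one vertex or one edge of $G$. A \emph{factor} with \emph{rate} $\Gamma\in[1/2,2]$ is a random variable
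\[
\alpha+w\cdot L(\Gamma),\qquad\alpha\in\mathbb C,\quad w\text{ local},\quad|\alpha|+\|w\|_1\le1 .
\]
A \emph{product form} of length $M\geq 1$ is a function
\begin{equation}\label{eq:form}
\Phi(s)=\E_s\prod_{j=1}^M\big(\alpha_j+w_j\cdot L(\Gamma_j)\big).
\end{equation}
The next three theorems connect product forms with the QRBM and with quantum circuits.

\medskip
\textbf{Theorem 2.} \emph{Let $\Phi$ be a product form of length $M$ with $|\overline\Phi|\ge\mu>0$, and let $0<\epsilon<1$. Then $\Phi$ is $\epsilon$-close to the trial state of a QRBM laid out on $G$, with $M$ hidden nodes and size $\poly(N,M,b,\log(1/\mu),\log(1/\epsilon))$.}

\head{Proof.}
Put $A_j=\alpha_j+\sum_iw_{ji}v_i^z$ and $K=K_0-\eta V$, where
\[
K_0=K_v+\sum_j\Gamma_j|+\rangle\langle+|_j,\qquad
V=\sum_j\Gamma_j\big(A_j\otimes|+\rangle\langle-|_j+A_j^\dagger\otimes|-\rangle\langle+|_j\big).
\]
Note that $|+\rangle\langle-|=(h^z-\ii h^y)/2$. For real $\eta$ and $\tau$, the operator $-\tau K$ is therefore of the form (\ref{eq:H}) up to a constant, with
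\begin{equation}\label{eq:param}
\bm b_i=(\tau b,0,0),\qquad m_j^x=-\tau\Gamma_j/2,\qquad m_j^z+\ii m_j^y=\tau\eta\Gamma_j\alpha_j,\qquad W_{ij}=\tau\eta\Gamma_jw_{ji}.
\end{equation}

The operator $K_0$ has the unique ground state $|\Omega\rangle=|+\rangle^{\otimes N}|-\rangle^{\otimes M}$, with energy $0$ and gap at least $1/2$. Also $\|V\|\le2M$. For complex $|\eta|\le\eta_0=1/(16M)$, the resolvent of $K$ thus has norm at most $8$ on the circle $|\zeta|=1/4$. Hence the visible vector
\[
u(\eta)=\langle+|_h^{\otimes M}\,\frac1{2\pi\ii}\oint_{|\zeta|=1/4}(\zeta-K)^{-1}|\Omega\rangle\,d\zeta
\]
is analytic in $\eta$ and has norm at most $2$. Expand
\[
(\zeta-K)^{-1}|\Omega\rangle=\frac1\zeta\sum_{k\ge0}\eta^k\big((K_0-\zeta)^{-1}V\big)^k|\Omega\rangle .
\]
Each $V$ flips one hidden qubit, so the projection kills the orders $k<M$. At order $M$, every hidden qubit is raised from $|-\rangle$ to $|+\rangle$ exactly once. All intermediate energies are then at least $1/2$, and the only pole inside the circle is $\zeta=0$. By (\ref{eq:order}), its residue is $\phi=2^{-N/2}\Phi$. The overlap of $\phi$ with $|+\rangle^{\otimes N}$ is $\overline\Phi$.

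Take $\eta=\epsilon\mu\eta_0^{M+1}/64$. Cauchy's estimates give
\[
\|u(\eta)-\eta^M\phi\|\le4(\eta/\eta_0)^{M+1}=\eta^M\epsilon\mu/16 .
\]
So $u(\eta)$ is $\epsilon/8$-close to $\Phi$, and its overlap with $|+\rangle^{\otimes N}$ has modulus at least $\nu=\eta^M\mu/2$.

For this real $\eta$, the operator $K$ has a unique ground state $|g\rangle$, with energy $|E|\le1/8$ and gap at least $1/4$. Let $g_+=\langle+|_h^{\otimes M}|g\rangle$. Then $u(\eta)=\langle g|\Omega\rangle g_+$. Consequently both $\|g_+\|$ and the modulus of $c=\langle g|\,(|+\rangle^{\otimes(N+M)})$ are at least $\nu$. The spectral theorem gives
\[
\big\|e^{\tau E}\langle+|_h^{\otimes M}e^{-\tau K}|+\rangle^{\otimes(N+M)}-c\,g_+\big\|\le e^{-\tau/4}.
\]
With $\tau=4\ln(4/(\epsilon\nu^2))$, the trial state is $\epsilon/2$-close to $g_+$ and so $\epsilon$-close to $\Phi$. By (\ref{eq:param}), the size is $O(\tau(Nb+M))$. \qedbox

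\medskip
\textbf{Theorem 3.} \emph{Let $A$ be the unnormalized output of a post-selected circuit whose $T$ gates are arbitrary $4\times4$ matrices with entries of modulus at most $2$. There are integers $R,m\le\poly(N,T)$ with the following property. For every integer $b\ge1$ and every $0<\rho\le1/2$,}
\[
A=\sum_{r=1}^R\gamma_r\Phi_r,\qquad\sum_r|\gamma_r|\le(b/\rho)^{\poly(N,T)},
\]
\emph{where the $\Phi_r$ are product forms of length $m$ whose rates all lie within $\rho$ of $1$.}
\medskip

It will matter that $R$ and $m$ do not depend on $b$ or $\rho$. We first encode the circuit by integers.

\step{Layout.} Place all gates at site $1$ of $G$. For each $i$, append to output qubit $i$ one identity gate at every site of a path from $1$ to $i$, including both ends. The second qubit of each new gate is a new work qubit. This adds at most $N^2$ gates, and we let $T$ denote the new total. Discard any work qubits that meet no gate.

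The gates cut the qubit lines into \emph{wires}. An \emph{inner} wire joins two gates, which lie at equal or adjacent sites. A \emph{fixed} wire starts in $|0\rangle$ or ends in $\langle0|$. The \emph{output} wire $o_i$ leaves an identity gate at site $i$. An \emph{assignment} gives a bit to every wire, with $0$ on the fixed wires.

\step{Items and blocks.} Introduce one \emph{basic item} $g$ for each gate $g$, and two basic items $(e,0),(e,1)$ for each wire $e$. Suppose that $g$ has incoming wires $e_1,e_2$ and outgoing wires $e_3,e_4$. For each $y\in\{0,1\}^4$ that vanishes on the fixed wires of $g$, introduce a \emph{label item} $(g,y)$ and the six-element \emph{block}
\[
B(g,y)=\{(g,y),\ g,\ (e_1,1-y_1),\ (e_2,1-y_2),\ (e_3,y_3),\ (e_4,y_4)\}.
\]
Delete the basic items that lie in no block, and let $m$ be the number of remaining items. Then $2T\le m\le25T$. The \emph{sites} of an item are the sites of the gates whose blocks contain it. They form a vertex or an edge of $G$, and a label has a single site.

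A family of $T$ disjoint blocks has one block for each gate. The two blocks at the ends of an inner wire use different items of that wire exactly when they give it the same bit. Hence such families correspond bijectively to assignments $y$. The basic items that the family leaves uncovered are exactly $(o_i,1-y_{o_i})$ for $i=1,\dots,N$.

\step{Integers.} Number the basic items $a=1,\dots,m_0$, and set $n_a=\sum_{k=0}^5a^k(m_0^6+1)^k$. For a label $a$, let $n_a$ be minus the sum over the five basic items of its block. Write $n(I)=\sum_{a\in I}n_a$ and $n_*=\sum_a|n_a|\le\poly(T)$. For an ordered set $I$, let $I^{(k)}$ be the set of its first $k$ elements. Let $[k\text{ odd}]$ be $1$ for odd $k$ and $0$ for even $k$.

\medskip
\emph{\textbf{Lemma 3.1.} (i) A nonempty set $I$ of items with $n(I)=0$ contains a label. If it contains exactly one, it is a block.}

\emph{(ii) For every block $B$, the rational function}
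\[
F_B(\beta)=\sum_{\text{orderings of }B}\ \prod_{k=1}^5\frac1{n(B^{(k)})+\beta\,[k\text{ odd}]}
\]
\emph{is well defined, is not identically zero, and has at most $32$ zeros.}

\head{Proof.} (i) Basic items have $n_a>0$. For a set of basic items, the digits of its sum in base $m_0^6+1$ are its cardinality and its first five power sums. By Newton's identities, a five-element set is therefore the only set of basic items with its sum.

(ii) By (i), the denominators with even $k$ are nonzero. Let $a$ be the label of $B$. Every subset $I\ne\{a\}$ of $B$ has $n(I)>n_a$, so only the orderings that start with $a$ have a pole at $\beta=-n_a$. At that point their denominators with $k=2,4$ are negative and those with $k=3,5$ are positive. The residue is thus positive, and $F_B\not\equiv0$. Multiplying $F_B$ by the product of $n(I)+\beta$ over the $32$ subsets $I$ of odd size gives a nonzero polynomial of degree less than $32$. \qedbox

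\head{Proof of Theorem 3.}
There are at most $16T$ blocks. Among the first $512T+1$ integers above $4bn_*/\rho$ we can therefore find a $\beta$ with $F_B(\beta)\ne0$ for all $B$. Set
\[
\kappa=2b/\beta,\qquad c_B=\kappa^{-5}F_B(\beta)/6 .
\]
Then $\kappa n_*\le\rho/2$. Moreover $|F_B(\beta)|\ge(2\beta)^{-62}$, since a common denominator of its terms is a product of $62$ nonzero integers of modulus at most $2\beta$.

For numbers $\lambda_a$ to be chosen and for $t>\rho/2$, put $x_a=\sum_i\ell_i(t+\kappa n_a)$, where $i$ runs over the sites of $a$. Define
\begin{equation}\label{eq:gen}
\mathcal G(t,\xi;s)=\E_s\prod_{a\text{ basic}}(1+x_a)\prod_{a\text{ label}}(1+\xi\lambda_ax_a).
\end{equation}
Expanding the product distributes some of the items among their sites, giving disjoint sets $I_1,\dots,I_N$. The sites are independent. The functions $1$ and $s_i$ are eigenvectors of $K_v$ with eigenvalues $0$ and $2b$. So by (\ref{eq:order}), site $i$ contributes
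\begin{equation}\label{eq:moment}
\E_s\prod_{a\in I_i}\ell_i(t+\kappa n_a)=s_i^{|I_i|}\sum_{\text{orderings of }I_i}\ \prod_{k=1}^{|I_i|}\frac1{kt+\kappa\,n(I_i^{(k)})+2b\,[k\text{ odd}]} .
\end{equation}
Thus $\mathcal G$ extends to a rational function of $t$. Let $\mathcal G_T(t;s)$ be its coefficient of $\xi^T$, which collects the terms with exactly $T$ labels.

\step{The leading pole.} At $t=0$, a denominator in (\ref{eq:moment}) vanishes exactly when $k$ is even and $n(I_i^{(k)})=0$. Cutting the orderings at these positions produces one nonempty piece of sum zero for each vanishing denominator, and possibly a remainder at each site. By Lemma 3.1(i), each piece contains a label. The pole of $\mathcal G_T$ therefore has order at most $T$.

A term has order $T$ precisely when each ordering consists of consecutive blocks followed by a remainder without labels. These $T$ blocks are disjoint, so they define an assignment $y$. Each block lies at the site of its gate, because its label does. The remainder at site $i$ is either empty or the single item $(o_i,1-y_{o_i})$.

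Suppose that site $i$ carries $T_i$ gates. Its vanishing denominators are $6t,12t,\dots,6T_it$, and its blocks can be arranged in $T_i!$ ways. Together these give $(6t)^{-T_i}$. At $t=0$, the sum over the internal orderings of a block $B$ gives $\kappa^{-5}F_B(\beta)$, wherever the block stands. The two choices of remainder give the factor $U_i(s_i,y_{o_i})$, where
\[
U_i(s_i,c)=1+\frac{s_i}{2b+\kappa\,n_{(o_i,1-c)}},\qquad c\in\{0,1\}.
\]
Writing $y_g$ for the four bits at the gate $g$, we obtain
\begin{equation}\label{eq:pole}
\lim_{t\to0}t^T\mathcal G_T(t;s)=\sum_{\text{assignments }y}\ \prod_g\lambda_{(g,y_g)}\,c_{B(g,y_g)}\prod_{i=1}^NU_i(s_i,y_{o_i}).
\end{equation}
Since $n_{(o_i,0)}\ne n_{(o_i,1)}$, the $2\times2$ matrix $U_i$ has $|\det U_i|\ge2\kappa/(3b)^2$. Replace the last identity gate on output qubit $i$ by $U_i^{-1}\otimes I$. Choose $\lambda_{(g,y)}$ so that $\lambda_{(g,y)}c_{B(g,y)}$ is the matrix element $\langle y_3y_4|g|y_1y_2\rangle$. Then (\ref{eq:pole}) is the path sum for $A(s)$, and $|\lambda_a|\le\poly(T,b/\rho)$.

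\step{Interpolation.} Let
\[
\Delta(t)=\prod_{k=1}^m\ \prod_{n=-n_*}^{n_*}\big(kt+\kappa n+2b\,[k\text{ odd}]\big)^N .
\]
Its degree $d=Nm(2n_*+1)$ does not depend on $b$ or $\rho$. By (\ref{eq:moment}), $\Delta\mathcal G$ is a polynomial of degree at most $d$ in $t$ and at most $m$ in $\xi$. Write $\Delta=t^{d_0}\Delta_1$, where $d_0=N\lfloor m/2\rfloor\ge T$ and $|\Delta_1(0)|\ge\kappa^d$. By (\ref{eq:pole}), $A(s)$ is the coefficient of $t^{d_0-T}\xi^T$ in $\Delta\mathcal G/\Delta_1(0)$.

Apply Lagrange interpolation on the grid $t\in\{1+j\rho/(2d):0\le j\le d\}$, $\xi\in\{0,\dots,m\}$. It expresses $A$ as a combination of $R=(d+1)(m+1)$ functions $\mathcal G(t,\xi;\cdot)$. Each coefficient has modulus at most
\[
\kappa^{-d}(2m+3b)^d(6d/\rho)^d(m+1)^m .
\]
At the grid points all rates $t+\kappa n_a$ lie within $\rho$ of $1$. Each bracket in (\ref{eq:gen}) is then a factor times a complex scalar of modulus at most $\poly(T,b/\rho)$. For a label, this scalar absorbs the phase of $\lambda_a$. Moving the scalars into the coefficients proves the theorem. \qedbox

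\medskip
\textbf{Theorem 4.} \emph{There is an absolute constant $C_0\ge1$ with the following property. Let $\Phi=\sum_{r=1}^R\gamma_r\Phi_r$ be a combination of product forms of length $m$, with $\sum_r|\gamma_r|\le\Lambda$ and $\Lambda\ge1$. Let $0<\delta<1$. Suppose that the flip rate $b$ and all rates $\Gamma$ in these forms satisfy}
\begin{equation}\label{eq:cond}
b\ge C_0\Big(m+N\ln\frac{2NRm\Lambda}{\delta}\Big),\qquad|\Gamma-1|\le\frac1{24\,bR(m+1)} .
\end{equation}
\emph{Then there are a single product form $\Phi'$ of length $\poly(N,R,m,b)$ and a scalar $C$ with $|C|\le2^{\poly(N,R,m,b)}$ such that $\max_s|\Phi(s)-C\Phi'(s)|\le\delta$.}
\medskip

The proof rests on a lemma which says that $6bL_i(1)$ modulo $2\pi$ behaves like an independent uniform angle.

\medskip
\emph{\textbf{Lemma 4.1.} For real $|\omega|\ge6b$, $0\le k\le b$ and $\Gamma_1,\dots,\Gamma_k>0$,}
\[
\Big|\E_s\,e^{\ii\omega L_i(1)}\prod_{a=1}^kL_i(\Gamma_a)\Big|\le e^{-(b-k)/6}.
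\]

\noindent\textbf{Proof.}
The product is an average of $z_i(t_1)\cdots z_i(t_k)$ over the times $t_a$, so it suffices to treat fixed times. Cut $[0,1]$ into $b$ equal intervals. At least $b-k$ of them have no $t_a$ in their interior. Call such an interval \emph{good} if it contains exactly one flip. These events are independent, and each has probability $1/e$.

Condition on the set of good intervals and on the history outside them. This fixes every $z_i(t_a)$, while the flip times in the good intervals are independent and uniform. A flip at time $u$ contributes $\pm2e^{-u}$ to $L_i(1)$, with a sign fixed by the conditioning. The phase $2\omega e^{-u}$ has a monotone derivative of modulus at least $2|\omega|/e$ on $[0,1]$. Integration by parts over a good interval therefore gives
\[
\Big|b\int e^{\pm2\ii\omega e^{-u}}du\Big|\le\frac{eb}{|\omega|}\le\frac12 .
\]
Averaging over the good set bounds the expectation by $(1-\frac1{2e})^{b-k}\le e^{-(b-k)/6}$. \qedbox

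\head{Proof of Theorem 4.}

\step{Factors close to one.} If $\zeta$ runs over the $(m+1)$-th roots of unity, then
\[
\prod_{a=1}^mx_a=\frac{8^m}{m+1}\sum_\zeta\zeta^{-m}\prod_{a=1}^m\Big(1+\frac{\zeta x_a}8\Big).
\]
For a factor $x=\alpha+y$ we have $1+\zeta x/8=(1+\zeta\alpha/8)(1+\lambda y)$ with $|\lambda|\le1/7$. So with $R'=R(m+1)$ and $\Lambda'=9^m\Lambda$ we can write
\[
\Phi(s)=\sum_{r=1}^{R'}\gamma_r'\,\E_s\prod_{a=1}^m(1+\lambda_{ra}y_{ra}),\qquad\sum_r|\gamma_r'|\le\Lambda'.
\]
Here $|\lambda_{ra}|\le1/7$ and $y_{ra}=w_{ra}\cdot L(\Gamma_{ra})$, with $w_{ra}$ local and $\|w_{ra}\|_1\le1$. Pick a site $i(r,a)$ in the support of $w_{ra}$, or any site if $w_{ra}=0$. Put $J=R'm$.

\step{Trigonometric polynomials.} For an integer $D$ chosen below, let $\sigma=(2D+1)e^{-D/(4R'^2)}$. Let $k(u)$ be $\cos^{2D}(u/2)$ divided by its mean over the circle. That mean is $\binom{2D}{D}4^{-D}\ge1/(2D+1)$. The Fourier coefficients of $k$ are nonnegative, their sum is at most $2D+1$, and the constant one is $1$. Since $\cos^2(u/2)\le e^{-u^2/4}$ on $[-\pi,\pi]$, we have $k(u)\le\sigma$ for $1/R'\le|u|\le\pi$.

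Set $u_r=2\pi r/R'$ and $k_r(u)=k(u-u_r)$, and define
\[
\chi_r(u)=\frac1{2\pi}\int_{u_r-3/R'}^{u_r+3/R'}k(u-u')\,du' .
\]
The arcs of integration are disjoint, so $\chi_r\ge0$ and $\sum_r\chi_r\le1$. Within distance $2/R'$ of $u_r$ on the circle, $\chi_r\ge1-\sigma$ and hence $\sum_{r'\ne r}\chi_{r'}\le\sigma$.

The Taylor coefficients of $\log(1+2\lambda_{ra}\arcsin x)$ have absolute sum at most $-\ln(1-\pi/7)<1$. Truncate this series at degree $D$ and substitute $x=\sin(y/2)$. The result $\varphi_{ra}(y)$ is a trigonometric polynomial of degree at most $D$ in $y/2$, and it satisfies
\[
|\varphi_{ra}(y)|\le1\quad(y\in\mathbb R),\qquad|\varphi_{ra}(y)-\log(1+\lambda_{ra}y)|\le2^{-D}\le\sigma\quad(|y|\le1).
\]

\step{One weight for all terms.} Let $\vartheta_i(\Gamma)=6bL_i(\Gamma)$ and $\vartheta_i=\vartheta_i(1)$. By (\ref{eq:lip}) and (\ref{eq:cond}), $|\vartheta_i(\Gamma_{ra})-\vartheta_i|\le1/R'$. With $\{i,i'\}$ running over the edges of a spanning tree of $G$, define
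\begin{gather*}
Q_1=\sum_{r,a}\chi_r\big(\vartheta_{i(r,a)}(\Gamma_{ra})\big)\,\varphi_{ra}(y_{ra}),\qquad
Q_2=\sum_{\{i,i'\}}\Big(1-\sum_r\chi_r(\vartheta_i)\chi_r(\vartheta_{i'})\Big),\\
F=\Big(\sum_r\gamma_r'k_r(\vartheta_1)\Big)\prod_{i=2}^N\Big(\sum_rk_r(\vartheta_i)\Big)\,e^{Q_1-DQ_2},\\
F_0=\sum_r\gamma_r'\prod_{i=1}^Nk_r(\vartheta_i)\prod_{a=1}^m(1+\lambda_{ra}y_{ra}).
\end{gather*}
In $F$, each site selects an index, $Q_2$ makes the indices agree, and $Q_1$ switches on the selected product. We always have $|Q_1|\le J$, and every summand of $Q_2$ is nonnegative.

Expand $F$ into terms indexed by $(r_1,\dots,r_N)$. Compare each term with the corresponding term of $F_0$ if all $r_i$ are equal, and with zero otherwise. For a given history there are three cases.
\begin{enumerate}
\item Some $\vartheta_i$ is farther than $1/R'$ from $u_{r_i}$ on the circle. Each of the compared terms is then zero or contains $k_{r_i}(\vartheta_i)\le\sigma$.
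\item All $\vartheta_i$ are within that distance, but $r_i\ne r_{i'}$ on some tree edge. Then $Q_2\ge1-2\sigma$. So $e^{-DQ_2}\le e^{-D/2}\le\sigma$, provided that $\sigma\le1/4$.
\item All $\vartheta_i$ are within that distance, and all $r_i$ equal $r$. Then $Q_2\le2N\sigma$, and $Q_1$ is within $2J\sigma$ of $\sum_a\log(1+\lambda_{ra}y_{ra})$.
\end{enumerate}
In the third case use $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$. Summing over all terms gives, for every history,
\[
|F-F_0|\le\Lambda'\big(R'(2D+1)\big)^Ne^{J}\cdot2(J+ND)\,\sigma .
\]
Choose $D\le\poly(N,R,m,\ln(\Lambda/\delta))$ so that the right side is at most $\delta/3$. This also ensures $\sigma\le1/4$.

Next expand each $k_r(\vartheta_i)$ in $F_0$ as a Fourier series. The constant terms contribute exactly $\Phi(s)$ to $\E_sF_0$. Every other term contains $e^{\ii\omega L_i(1)}$ with $|\omega|\ge6b$ at some site $i$. The product over $a$ is a combination of monomials in the $L_i(\Gamma)$ of degree at most $m$, with total weight at most $2^m$. Independence of the sites and Lemma 4.1 give
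\[
|\E_sF_0-\Phi(s)|\le\Lambda'(2D+1)^N2^me^{-(b-m)/6}\le\delta/3 .
\]
The last inequality follows from (\ref{eq:cond}) when $C_0$ is large enough.

\step{Splitting $F$ into factors.} In this step ``polynomial'' means $\poly(N,R,m,b)$. Note that $\ln(\Lambda/\delta)\le b$. Each summand of $Q_1$ or $Q_2$ involves only one rate and only one vertex or edge. Put $\Xi=12bD$. Expanding in Fourier series, and repeating each term of $Q_2$ $D$ times, writes $Q_1-DQ_2$ as a sum of polynomially many terms $qe^{\ii\Xi y}$. Here $|q|\le1$ and $y=w\cdot L(\Gamma)$, with $w$ local and $\|w\|_1\le1$. Therefore
\[
F=\prod_{j=1}^{n}f_j(y_j),
\]
where $n$ is polynomial and each $y_j\in[-1,1]$ has the form just described. Each $f_j$ is either $y\mapsto\exp(qe^{\ii\Xi y})$ or one of the $N$ prefactors of $F$. These functions are entire, and on the strip $|\mathrm{Im}\,y|\le1/\Xi$ they are bounded by $Y=e^e(\Lambda'+R')(2D+1)$.

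We use Bernstein's theorem \cite[Theorem 8.2]{Trefethen}: if $f$ is analytic and bounded by $Y$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$, then its Chebyshev truncation of degree $d$ has error at most $2Y\varrho^{-d}/(\varrho-1)$ on $[-1,1]$. The ellipse with $\varrho=1+1/\Xi$ lies in our strip. So for a polynomial value of $d$, there are polynomials $P_j$ of degree at most $d$ with $|P_j-f_j|\le\delta/(3n(2Y)^n)$ on $[-1,1]$. It follows that $|F-\prod_jP_j(y_j)|\le\delta/3$.

Finally, factor each of these polynomials over $\mathbb C$:
\[
P_j(y)=c\prod_l(y-x_l)=C_j\prod_l\frac{y-x_l}{1+|x_l|},\qquad C_j=c\prod_l(1+|x_l|).
\]
At $y=y_j$, every fraction is a factor. Jensen's formula gives $|C_j|\le2^d\max_{|y|=1}|P_j(y)|$. The Chebyshev expansion of $P_j$ bounds this by $2^{O(d)}Y$. Let $\Phi'$ be the product form made of all these factors, and let $C=\prod_jC_j$. The three errors add up to at most $\delta$. \qedbox

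\head{Proof of Theorem 1(a).}
Round the real and imaginary parts of all gate entries to multiples of $2^{-k}$, where $k=\lceil\log_2(100T/(\epsilon\sqrt p))\rceil$. The unnormalized output $A$ of the rounded circuit is within $8T2^{-k}$ of the original one. Put $\mu=2^{-kT-N-1}$ and $\Phi=A+\mu$, where $\mu$ stands for the constant function. Then $\Phi$ is $\epsilon/5$-close to $|\psi\rangle$. The real part of $\overline A$ is an integer multiple of $2\mu$, so $|\overline\Phi|\ge\mu$.

The constant function $1$ is a product form of any length. Theorem 3 therefore writes $\Phi$ as a combination of $R$ product forms of length $m$, where $R,m\le\poly(N,T)$ are fixed before $b$ and $\rho$. Take
\[
\delta=\frac{\epsilon\mu}{10},\qquad\rho=\frac1{24\,bR(m+1)} .
\]
The total weight of the combination is at most some $\Lambda\ge1$ with $\ln\Lambda\le\poly(N,T)\ln(2b)$. This grows only logarithmically with $b$. Hence (\ref{eq:cond}) holds for an integer $b\le\poly(N,T,\log(1/\delta))$.

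Theorem 4 now gives $\Phi'$ and $C$. Since $\|\Phi\|\ge2^{N/2}\mu$, the vector $\Phi'$ is $\epsilon/5$-close to $\Phi$. Also $|\overline{\Phi'}|\ge\mu/(2|C|)\ge2^{-\poly}$. Theorem 2, applied to $\Phi'$ with error $\epsilon/2$, yields the required machine.

It remains to check the running time. The construction in Theorem 3 uses exact arithmetic on rationals of polynomial length. Theorem 4 needs Fourier and Chebyshev coefficients of explicit functions, and approximate factorizations of univariate polynomials \cite{Pan}. All of these can be computed to polynomially many bits in polynomial time. Such precision suffices, because factors have modulus at most $1$ and all other multipliers are at most $2^{\poly}$. Finally, changing the parameters (\ref{eq:param}) by $\delta'\le1$ in $\ell_1$ norm changes the vector (\ref{eq:trial}) by at most $\delta'e^{S+1}$, while its norm is at least $e^{-S}$. So polynomially many bits also suffice for the output. \qedbox

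\end{document}
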